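# Runtime Assurance at Every Severity Level with Near-Optimal Conformal Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies runtime assurance for a control system with unknown, time-varying dynamics. Wu, Pan, Ong and Xue showed that an adaptive conformal margin can bound both the long-run frequency and the mean cost of constraint violations. Under their assumptions, we enforce any uniformly bounded family of monotone risk budgets, including an entire frequency–severity curve, at every time and with no transient term. We also determine how much margin this requires. On every trajectory, our mean margin exceeds the best constant margin in hindsight by at most $13\theta+o(1)$, where $\theta$ is an extra margin that halves the risk. If the permitted violation frequency is at most $1/4$, this gap is optimal up to an absolute constant. For i.i.d. residuals with a regular decreasing density, the same algorithm, tuned to the horizon $T$, has expected total margin within $O(\log^{5/2}T)$ of the best valid rule that knows the distribution. The optimal excess has order $\sqrt T$ when frequency and mean cost both bind, and order $T^{1/3}$ when a severity curve is touched quadratically. We find both leading constants.

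## 1 Introduction

An autonomous system that plans with a learned model must leave a margin for model error. A small margin leads to constraint violations, and a large one degrades performance. When the environment changes, the margin has to be chosen online.

Adaptive Conformal Inference (ACI) [2] does this while controlling how often violations occur. The Cost-Aware ACI of Wu et al. [1] also accounts for their severity. Its main theorems bound the violation frequency and mean cost over $T$ steps by $V_T\le\alpha+O(1/T)$ and $J_T\le\alpha/\beta+O(1/T)$. Two issues remain. First, two averages give only weak control of rare, deep violations. Second, the theorems do not bound the margin. Under their assumptions the largest margin prevents every violation, so a risk bound is informative only together with a bound on conservatism.

This paper addresses both issues with one deterministic algorithm. The contributions are as follows.

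- **Assurance at Every Severity:** We obtain $V_T\le\alpha$ and $J_T\le D$ for every $T$, for any prescribed $D>0$. More generally, the fraction of violations deeper than $z$ stays below a prescribed curve $a(z)$, for all $z$ and $T$ (Theorem 1).
- **Optimal Order of Conservatism on Arbitrary Trajectories:** One number, the halving depth of the budgets, determines the gap to the best constant margin up to an absolute constant (Theorem 2). For an exponential curve, the limiting gap has a bound independent of the worst-case model error.
- **Exact Conservatism in Stationary Environments:** The optimal excess margin equals the expected supremum of an explicit empirical process, up to an additive polylogarithmic term (Theorem 3 and Corollary 1).

**Related Work:** Feldman et al. [3] and Lekeufack et al. [4] extend ACI to general losses, and [3] also treats finitely many risks. Chen et al. [5] control conditional value-at-risk online. Frequency–severity curves go back to Farmer [6]. In the batch setting, Snell et al. [7] bound a whole loss distribution, and Bai and Ramdas [8] control families of losses indexed by severity.

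On arbitrary sequences, vanishing regret against the best decision that is feasible on average is impossible in general [9]. Srinivas [10] and Principato and Stoltz [11] study what efficiency remains possible for miscoverage. Yeh et al. [12] prove the impossibility for online risk control, and obtain sublinear regret against comparators that are unsafe on only $o(T)$ rounds. Theorem 2 keeps the comparator that is feasible on average, which may violate the constraint on linearly many rounds, and finds the size of the unavoidable gap.

For i.i.d. data, Gui, Barber and Ma [13] and Liu [14] study the cost of enforcing a single coverage constraint. Liu's work is the closest to Theorem 3. It gives excess $\Theta(\log T)$ at a known horizon and $\Theta(T^{1/3})$ over all prefixes, which for that single constraint is sharper than our bounds by logarithmic factors. We treat infinitely many budgets, and a new leading term appears even at a known horizon. Steering the unused budget, and splitting the excess into linear and quadratic parts, also appear in [14]. Switching between two rates around a buffer level is an idea of Berry and Gallager [15].

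**Notations:** $\mathbb I(\cdot)$ is the indicator function and $d_+=\max\{d,0\}$. For a law $P$, we write $P\psi=\int\psi\,dP$.

## 2 Preliminaries

### 2.1 Problem Formulation

**System Dynamics.** The system is $x_{k+1}=f_k(x_k,u_k)$, where the maps $f_k$ are unknown and arbitrary. The admissible set is $\{x:h(x)\ge0\}$ for a known function $h$. A known cost $c(x)\in[0,1]$ vanishes on this set. Put
$$V_T=\frac1T\sum_{k=1}^T\mathbb I(h(x_k)<0),\qquad J_T=\frac1T\sum_{k=1}^Tc(x_k).$$

**Online Control Protocol.** A surrogate $\hat h(x,u)$, which may be retrained online, predicts the next value of $h$. A *margin rule* chooses $q_k\in[0,M]$ from the past. The controller optimizes its task subject to $\hat h(x_{k-1},u_{k-1})\ge q_k$, and then observes the residual $s_k=\hat h(x_{k-1},u_{k-1})-h(x_k)$. Hence
$$-h(x_k)\le s_k-q_k.\tag{1}$$
The next two assumptions come from [1] and hold throughout. Only a one-sided residual bound is needed.

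**Assumption 1 (Bounded Residuals).** There is a known $M>0$ with $s_k\le M$ for all $k$.

**Assumption 2 (Feasibility).** At every reachable state, some input meets the requested margin.

**Risk Budgets.** A *budget family* $\mathcal F$ is a countable set of nondecreasing functions $\varphi:(-\infty,M]\to[0,L]$ that vanish on $(-\infty,0]$, where $L\ge1$. A rule is *valid* if, on every residual sequence,
$$\sum_{k=1}^T\varphi(s_k-q_k)\le T\qquad\text{for all }\varphi\in\mathcal F\text{ and all }T.\tag{2}$$
The main examples are:

- *Frequency:* $\varphi_V(d)=\mathbb I(d>0)/\alpha$.
- *Mean cost:* $\varphi_J(d)=\sup\{c(x):h(x)\ge-d\}/D$, with $\sup\emptyset=0$.
- *Severity curve:* $\varphi_z(d)=\mathbb I(d>z)/a(z)$ for $0\le z<M$, where $a:[0,M]\to(0,1]$ is nonincreasing and right-continuous. By right-continuity, rational $z$ suffice.

**Control Objectives.** Subject to (2), we want the mean margin $\bar q_T=\frac1T\sum_{k\le T}q_k$ to be small. Define the *load* and the *best constant margin in hindsight* by
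$$\Lambda_k(q)=\sup_{\varphi\in\mathcal F}\sum_{i=1}^k\varphi(s_i-q),\qquad \hat q_k=\inf\{q\ge0:\Lambda_k(q)\le k\}\le M.$$

A useful special case is the plant
$$x_k=u_{k-1}-s_k,\qquad h(x)=x,\qquad\hat h(x,u)=u\in[0,M],\tag{3}$$
with task loss $u$. Here every controller is a margin rule, (1) is an equality, and $\bar q_T$ is the mean task loss. Our lower bounds therefore apply to all controllers of this plant.

### 2.2 Cost-Aware Adaptive Conformal Inference

Wu et al. [1] take $q_k$ to be an empirical $(1-\delta_k)$-quantile of the past absolute residuals, with
$$\delta_{k+1}=\delta_k+\gamma(\alpha-L_k),\qquad L_k=\mathbb I(|s_k|>q_k)\,(1+\beta c(x_k)).$$
They show that $\delta_k$ stays bounded, so that $\frac1T\sum_{k\le T}L_k=\alpha+O(1/T)$. Their bounds on $V_T$ and $J_T$ follow. Frequency and cost thus draw on one shared budget. Section 5 shows that this can cost linear excess margin.

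## 3 Adaptive Conformal Severity Control

Our algorithm keeps a separate account for each budget. Define the *reserves*
$$Z_k(\varphi)=k-\sum_{i=1}^k\varphi(s_i-q_i),\qquad Z_k=\inf_{\varphi\in\mathcal F}Z_k(\varphi).$$
Validity means $Z_k\ge0$ for all $k$. The algorithm stays near $\hat q_k$ while the reserve is adequate, and starts a recovery episode when it is not.

### 3.1 Severity-Aware Recovery

Call $\theta\in(0,M]$ a *halving depth* of $\mathcal F$ if, for every finite list $d_1,\dots,d_n\le M$,
$$\sup_{\varphi\in\mathcal F}\sum_i\varphi(d_i-\theta)\le\frac12\sup_{\varphi\in\mathcal F}\sum_i\varphi(d_i).\tag{4}$$
This depends only on the budgets, so the designer knows it. The value $M$ always qualifies. For a severity curve, $\theta$ qualifies if $a(z+\theta)\le a(z)/2$ whenever $z+\theta<M$. Let $\theta_{\mathcal F}$ be the infimum of all halving depths.

Fix a halving depth $\theta$, and put $K=\lceil M/\theta\rceil$ and $n_0=\lceil8KL\rceil$. *Level* $j\in\{0,\dots,K\}$ means the margin $\min\{j\theta,M\}$. A *recovery episode* counts its own steps from 1 and runs as follows until it is stopped.

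1. For the first $n_0$ steps, use margin $M$, but record the level as $0$.
2. Divide the later steps into blocks $(n,2n]$, for $n=n_0,2n_0,4n_0,\dots$. Start a block at level $j_0=\max\{0,\lfloor m\rfloor-2\}$, where $m$ is the mean recorded level of the episode's first $n$ steps.
3. The *charge* of level $j$ is $\sup_\varphi\sum\varphi(s_i-q_i)$, summed over the steps spent at that level in the current block. Move to level $j+1$ as soon as this charge reaches $2^{-(j-j_0)/2}\,n/32$.

Level $K$ is never charged, so it is never left. Raising a threshold after a quota of errors is a familiar device; compare [10, 12]. Here the quotas are summable, which removes the number of levels from the risk bound. They also decay only half as fast as the load. As a result, a block can overshoot the right level only by about as much as the earlier steps undershot it.

### 3.2 Run-Time Assurance Control Synthesis

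Outside episodes we use a buffer $B_k=\max\{L,\sqrt{\lambda_kw_k}\}$ and a correction $\varepsilon_k=\lambda_k^{3/4}/\sqrt{w_k}$. There are two schedules:

- **(A) Horizon-free:** $\lambda_k=\ln(k+2)$ and $w_k=(k+1)^{2/3}$.
- **(B) Tuned to $T$:** $\lambda_k=\ln(T+2)$ and $w_k=\max\{\lambda_k^2,\min\{k,T-k\}\}$.

**Algorithm 1 (Online Adaptive Conformal Severity Control).** Call $k\ge0$ a *decision time* if step $k+1$ does not belong to an episode started earlier. At each decision time:

1. If $Z_k<B_k$, run a fresh recovery episode on steps $k+1,\dots,2k+1$.
2. If $B_k\le Z_k<2B_k$, set $q_{k+1}=\min\{\hat q_k+\varepsilon_k,M\}$.
3. If $Z_k\ge2B_k$, set $q_{k+1}=\max\{\hat q_k-\varepsilon_k,0\}$.

At every step, solve the control problem with the chosen margin, apply the input, and update the loads and reserves. Steps taken under rule 2 or 3 are called *regular*.

## 4 Theoretical Analysis

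We first bound the risk and margin of an episode (Lemma 1). This gives the guarantees on arbitrary trajectories (Theorems 1 and 2). We then treat stationary environments, where a comparison result (Lemma 2) identifies the optimal excess (Theorem 3 and Corollary 1). The proofs are in Appendix A.

**Lemma 1 (Recovery Episodes).** *Suppose the first $t\ge1$ steps of an episode lie in $\{1,\dots,T\}$. Summing over these steps,*
$$\sup_{\varphi\in\mathcal F}\sum\varphi(s_i-q_i)\le\frac t2,\qquad \sum q_i\le Mn_0+t\Big(\hat q_T+10\theta+\theta\log_2\frac Tt\Big).$$

**Theorem 1 (Risk Bounds at Every Time and Severity).** *Algorithm 1 is valid with either schedule. In particular, on every trajectory and for every $T\ge1$:*

1. *If $\varphi_V,\varphi_J\in\mathcal F$, then $V_T\le\alpha$ and $J_T\le D$.*
2. *If $\mathcal F$ contains a severity curve $a$, then*
$$\frac1T\sum_{k=1}^T\mathbb I(h(x_k)<-z)\le a(z),\qquad\frac1T\sum_{k=1}^T\psi(-h(x_k))\le\int_{[0,M)}a\,d\psi,$$
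*for all $z\in[0,M)$ and all nondecreasing left-continuous $\psi$ that vanish on $(-\infty,0]$.*

The cost $\psi$ may be chosen after the run. The constant margin $M$ also satisfies these bounds, so their value rests on the next two theorems.

**Theorem 2 (Margin on Arbitrary Trajectories).**

1. *On every trajectory and for every $T\ge1$, Algorithm 1 satisfies*
$$\bar q_T\le\hat q_T+13\,\theta+\frac{Mn_0(1+\log_2T)+\sum_{k=1}^{T-1}\varepsilon_k}{T}.$$
2. *Suppose $\varphi_V\in\mathcal F$ with $\alpha\le1/4$. For every valid rule, even a randomized one that knows $T$, some deterministic residual sequence has $\hat q_T=0$ and*
$$\mathbb E\,\bar q_T\ge\theta_{\mathcal F}/8-o(1).$$
*The $o(1)$ term does not depend on the rule.*

The last term in part 1 is $O(T^{-1/3}\log^{3/4}T)$ under schedule (A), and $O(T^{-1/2}\log^{3/4}T)$ under schedule (B) tuned to $T$. For the families in part 2, the optimal limiting gap therefore lies between $\theta_{\mathcal F}/8$ and $13\theta_{\mathcal F}$.

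In a stationary environment the gap vanishes, and its size can be found much more precisely. Write $R_\varphi(q)=\mathbb E\varphi(s_1-q)$.

**Assumption 3 (Regular Stationary Residuals).** Each $s_k$ is independent of $(s_1,\dots,s_{k-1},q_1,\dots,q_k)$ and has the same Lipschitz distribution function $F$. There is $q^*$ with $\sup_{\varphi}R_\varphi(q^*)=1$. There are also $H\ge0$ and $r\in(0,1)$ such that:

- $F$ has a positive Lipschitz density $p$ on $I=[q^*-r,\,q^*+H+r]\subset(0,M)$;
- every member of $\mathcal F_0=\{\varphi\in\mathcal F:R_\varphi(q^*)\ge1-r\}$ is affine on $(H,M]$.

For frequency, linear cost and severity curves, such $q^*,H,r$ exist whenever the density is positive and Lipschitz on $(0,M)$ and $\sup_\varphi R_\varphi(0)>1$. Indeed, one can take $q^*+H$ close to $M$ and $r$ small.

The next assumption makes the risks convex in the margin. The upper bound of Theorem 3 does not need it.

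**Assumption 4 (Decreasing Density).** $F$ has a nonincreasing density on $(0,M)$, and $\operatorname{ess\,sup}_Ip'<0$.

For $\varphi\in\mathcal F_0$, put $\sigma_\varphi=-R_\varphi'(q^*)$, which is positive by Lemma 3 in the appendix. Define
$$\Gamma_T=\mathbb E\sup_{\varphi\in\mathcal F_0}\frac1{\sigma_\varphi}\sum_{k=1}^T\big(\varphi(s_k-q^*)-1\big).$$
This is the expected worst overdraft of the constant margin $q^*$, measured in units of margin. For any rule, put
$$v_k=q_k-q^*,\qquad Q=\sum_{k=1}^Tv_k^2,\qquad\Delta_\varphi=\frac{1-R_\varphi(q^*)}{\sigma_\varphi},\qquad N_k(\varphi)=\sum_{i=1}^k\frac{\varphi(s_i-q_i)-R_\varphi(q_i)}{\sigma_\varphi}.$$
From here on, $C$, $c_0$ and implicit constants are positive, may change between lines, and depend only on $F,\mathcal F,L,M,H,r$.

**Lemma 2 (Comparison with a Constant Margin).** *Under Assumption 3, every margin rule satisfies*
$$\Big|\mathbb E\sup_{\varphi\in\mathcal F_0}\big(N_T(\varphi)-T\Delta_\varphi\big)-\Gamma_T\Big|\le C\Big(1+\sqrt{\ln(T+2)\,\mathbb EQ}\Big).$$

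Feedback can thus change the worst fluctuation by only about $\sqrt{\mathbb EQ}$. Under Assumption 4 it costs a multiple of $\mathbb EQ$, so no rule can gain much from it.

**Theorem 3 (Margin in Stationary Environments).** *Let $\mathcal E_T=\mathbb E\sum_{k\le T}(q_k-q^*)$, and suppose Assumption 3 holds.*

1. *Algorithm 1, which does not know $F$, satisfies*
$$\mathcal E_T\le\Gamma_T+O(\log^{5/2}T)\ \text{ under (B)},\qquad\mathcal E_T\le\Gamma_T+O(T^{1/3}\log^{3/2}T)\ \text{ under (A)}.$$
2. *Suppose Assumption 4 also holds. Consider any rule, possibly randomized and knowing $F$ and $T$, that satisfies the inequalities in (2) almost surely at the single time $T$. Then*
$$\mathcal E_T\ge\Gamma_T-O(\log T).$$

**Corollary 1 (Sharp Leading Terms).** *Under Assumptions 3 and 4, the following statements hold both for the infimum of $\mathcal E_T$ over valid rules and for Algorithm 1 with schedule (B).*

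1. ***Finitely many budgets.*** *Let $\mathcal F$ be finite and $\mathcal F_*=\{\varphi:R_\varphi(q^*)=1\}$. If $|\mathcal F_*|=1$, then $|\mathcal E_T|=O(\log^{5/2}T)$. In general,*
$$\mathcal E_T/\sqrt T\to\mathbb E\max_{\varphi\in\mathcal F_*}G_\varphi,$$
*where $G$ is centered Gaussian with the covariance of $(\varphi(s_1-q^*)/\sigma_\varphi)_{\varphi\in\mathcal F_*}$.*

2. ***Severity curves.*** *Let $\mathcal F$ be a continuous curve $a$. Suppose that $a(z)-\mathbb P(s_1>q^*+z)$ vanishes on $[0,M]$ only at a point $z^*>0$, and is asymptotic there to $b|z-z^*|^\kappa$, with $b>0$ and $\kappa>1$. Then*
$$\mathcal E_T\sim\omega_\kappa\left(\frac{T^{\kappa-1}}{b\,p(q^*+z^*)^{\kappa-1}}\right)^{1/(2\kappa-1)},\qquad\omega_\kappa=\mathbb E\sup_{x\in\mathbb R}\big(W(x)-|x|^\kappa\big),$$
*where $W$ is a standard two-sided Brownian motion.*

A quadratic contact gives $\mathcal E_T\sim\omega_2\,(T/(b\,p(q^*+z^*)))^{1/3}$, with $\omega_2\approx0.79$ [17]. Unlike the $T^{1/3}$ rate in [14], this cost remains when both validity and efficiency are evaluated at one known time.

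## 5 Examples

We compare the guarantees analytically on the plant (3), with the linear cost $c(x)=(-x)_+/M$ and $\alpha\le1/4$.

**The Benefit of a Severity Curve.** For $\mathcal F=\{\varphi_V,\varphi_J\}$, the one-element list $d_1=M$ shows that $\theta_{\mathcal F}\ge M/2$. Every valid rule therefore has a worst-case gap of at least $M/16-o(1)$ to the best constant margin.

Now take the curve $a(z)=\alpha2^{-z/\theta}$ with $\theta\le M$. Theorem 1 gives $V_T\le\alpha$, $J_T\le\alpha\theta/(M\ln2)$, and an exponential tail for the violation depth. The gap to the best constant margin for this curve is at most $13\theta+o(1)$, however large $M$ is.

The $o(1)$ term becomes small only after a time exponential in $M/\theta$. This is unavoidable. Since $s_k=M$ is always possible, every valid rule must have $q_k\ge M-\theta\log_2(\alpha k)$ for $k\ge1/\alpha$.

**Comparison with Cost-Aware ACI.** Let $\mathcal F=\{\varphi_V,\varphi_J\}$ and $|s_k|\le M$. Suppose Assumptions 3 and 4 hold and the frequency budget binds at $q^*$. The loss $L_k$ of [1] is at least $(\alpha\varphi_V+\beta D\varphi_J)(s_k-q_k)$, where $q_k$ is the applied input. Both risks are convex by Lemma 3, so Jensen's inequality gives
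$$\alpha R_{\varphi_V}(\mathbb E\bar q_T)+\beta D\,R_{\varphi_J}(\mathbb E\bar q_T)\le\alpha+O(1/T).$$
As a function of the margin, the left side is continuous and nonincreasing. For $\beta>0$ it exceeds $\alpha$ at $q^*$. Hence Cost-Aware ACI has $\mathcal E_T=\Omega(T)$.

Algorithm 1 with schedule (B) has $\mathcal E_T=O(\log^{5/2}T)$ if only the frequency budget binds. If both budgets bind, it attains the optimal value $\mathcal E_T\sim\varsigma\sqrt{T/(2\pi)}$, where $\varsigma^2>0$ is the variance of $(\varphi_V/\sigma_{\varphi_V}-\varphi_J/\sigma_{\varphi_J})(s_1-q^*)$.

## 6 Conclusion and Limitations

The two long-run bounds of Cost-Aware ACI extend to bounds at every time and every severity level. One algorithm attains them with a margin gap of optimal order on arbitrary trajectories, and with optimal excess up to a polylogarithmic term in regular stationary environments.

Several limitations remain. The comparator $\hat q_T$ is computed on the realized residuals, and for a general plant it does not describe the trajectory another controller would have produced. The budgets concern prefixes, so saved reserve can be spent in a burst. The constants $13$ and $1/8$ do not match, and the remainder in Theorem 3 is not optimized. As in [1], the margin $M$ must be feasible when requested.

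# Appendix

## A Proof

### A.1 Proof of Lemma 1

**Risk.** A level exceeds its quota by at most $L$, and at most $K$ levels are charged in a block. The total charge of the block $(n,2n]$ is therefore at most
$$\frac n{32}\sum_{i\ge0}2^{-i/2}+KL\le\frac n8+\frac n8=\frac n4.$$
The first $n_0$ steps have no charge. For $t\in(n,2n]$, the total charge is at most $(n_0+2n_0+\dots+n)/4\le n/2\le t/2$.

**Margin.** The claim is trivial for $t\le n_0$, so let $t>n_0$. Put $j^\circ=\lfloor\hat q_T/\theta\rfloor+1$. Then $\Lambda_T(j^\circ\theta)\le T$, and (4) gives
$$\Lambda_T(j\theta)\le T\,2^{-(j-j^\circ)}\qquad(j\ge j^\circ).\tag{5}$$
We show by induction that, at the start of each block $(n,2n]$ with $n<t$,
$$m\le j^\circ+\ell+8,\qquad\text{where }\ell=\log_2(T/n)>0.\tag{6}$$
For $n=n_0$ this holds because $m=0$.

Assume (6). We claim that every level $j$ used in the block, up to step $t$, satisfies
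$$(m+j)/2\le j^\circ+\ell+7.\tag{7}$$
There are three cases.

- If $j\le j^\circ$, the left side is at most $j^\circ+(\ell+8)/2$.
- If $j=j_0>j^\circ$, then $j\le m-2$, so the left side is at most $m-1$.
- Otherwise level $j-1\ge j^\circ$ was left during this block. By (5),
$$2^{-(j-1-j_0)/2}\,n/32\le T\,2^{-(j-1-j^\circ)}.$$
Taking logarithms gives $(j-1+j_0)/2\le j^\circ+\ell+5$. Since $j_0\ge m-3$, (7) follows.

If the block is completed, (7) bounds the mean level after $2n$ steps by $j^\circ+\log_2(T/(2n))+8$. This closes the induction.

Now let $t\in(n,2n]$, and let $j$ be the highest level used so far in this block. The mean level after $t$ steps is at most $(nm+(t-n)j)/t$, which is a convex combination of $m$ and $(m+j)/2$. It is therefore at most
$$j^\circ+\ell+8\le j^\circ+9+\log_2(T/t).$$
Multiply by $t\theta$, use $j^\circ\theta\le\hat q_T+\theta$, and add $Mn_0$ for the first $n_0$ steps. ∎

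### A.2 Proof of Theorem 1

We have $Z_0=0$. A regular step starts with $Z_k\ge B_k\ge L$ and lowers each reserve by at most $L$. By Lemma 1, after $t$ steps of an episode each reserve has grown by at least $t/2$. Hence $Z_k\ge0$ for all $k$, which is (2).

By (1), $\varphi(-h(x_k))\le\varphi(s_k-q_k)$ and $c(x_k)\le D\varphi_J(s_k-q_k)$. This gives part 1 and the first bound in part 2. For the second bound, integrate the first using $\psi(d)=\int_{[0,M)}\mathbb I(d>z)\,d\psi(z)$. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $1\le k\le T$ and $q>\hat q_T$. For every integer $j\ge0$, (4) gives $\Lambda_k(q+j\theta)\le T2^{-j}$. Hence $\hat q_k\le\hat q_T+\theta\lceil\log_2(T/k)\rceil$. Step 1 belongs to an episode, so a regular step $i$ has $i\ge2$ and
$$q_i\le\hat q_T+\theta\big(2+\log_2(T/i)\big)+\varepsilon_{i-1}.$$

Episode lengths at least double, so at most $1+\log_2T$ episodes meet $\{1,\dots,T\}$. Each step $i$ of a completed episode of length $t$ has $i<2t$. By Lemma 1, the total margin of that episode is at most
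$$Mn_0+\sum_i\Big[\hat q_T+\theta\big(11+\log_2(T/i)\big)\Big].$$
At most one episode is incomplete at time $T$. For it we use Lemma 1 together with $t\log_2(T/t)\le0.54\,T$.

Finally, $\sum_{i\le T}\log_2(T/i)\le T\log_2e\le1.45\,T$. Adding the contributions proves the claim, since $11+1.45+0.54<13$.

**Lower bound.** Fix $0<\theta'<\theta_{\mathcal F}$ and a list for which (4) fails with $\theta'$. Deleting its nonpositive entries changes neither side, and leaves a nonempty list. A uniform draw $d$ from this list has $\sup_\varphi\mathbb E\varphi(d)\ge1/\alpha\ge4$. Mixing with an atom at $0$ gives a finitely supported variable $s$ such that
$$\sup_\varphi\mathbb E\varphi(s)=4,\qquad\mathbb E\varphi^\circ(s-\theta')>2\ \text{ for some }\varphi^\circ\in\mathcal F.$$

Let the first $n=\lfloor T/4-T^{2/3}\rfloor$ residuals be independent copies of $s$, and let the rest be $0$. Validity at time $n$ gives
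$$n\ge\mathbb E\sum_{k\le n}\varphi^\circ(s_k-q_k)\ge2\,\mathbb E\,\#\{k\le n:q_k\le\theta'\}.$$
Hence $\mathbb E\sum_kq_k\ge\theta'n/2$.

With probability tending to one, the count of each atom is within $T^{3/5}$ of its mean. For large $T$, this event gives $\Lambda_T(0)\le4n+O(T^{3/5})\le T$, and so $\hat q_T=0$. Its complement contributes $o(1)$ to $\mathbb E\bar q_T$. Some sequence in the event therefore has $\mathbb E\bar q_T\ge\theta'/8-o(1)$. Let $\theta'\uparrow\theta_{\mathcal F}$. ∎

### A.4 Two Auxiliary Lemmas

From now on, $\lambda=\ln(T+2)$.

**Lemma 3 (Regularity of the Risks).** *Under Assumption 3, the functions $R_\varphi$, $\varphi\in\mathcal F$, are uniformly Lipschitz. For $\varphi\in\mathcal F_0$ and $q^*+v\in[0,M]$,*
$$c_0\le\sigma_\varphi\le C,\qquad\big|R_\varphi(q^*+v)-R_\varphi(q^*)+\sigma_\varphi v\big|\le Cv^2.\tag{8}$$
*For all small $v>0$,*
$$\sup_{\varphi\in\mathcal F}R_\varphi(q^*+v)\le1-c_0v,\qquad\sup_{\varphi\in\mathcal F}R_\varphi(q^*-v)\ge1+c_0v.\tag{9}$$
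*If Assumption 4 also holds, every $R_\varphi$ is convex on $[0,M]$, and for $\varphi\in\mathcal F_0$,*
$$R_\varphi(q^*+v)\ge R_\varphi(q^*)-\sigma_\varphi v+c_0v^2.\tag{10}$$

*Proof.* Since $F$ is continuous, $R_\varphi(q)=\int(1-F(q+z))\,d\varphi(z)$. The Stieltjes measure $d\varphi$ lives on $[0,M]$ and has mass at most $L$. This gives the Lipschitz property. It also gives convexity under Assumption 4, because $1-F$ is then convex on $[0,\infty)$.

For $\varphi\in\mathcal F_0$, let $\nu$ be the restriction of $d\varphi$ to $[0,H]$, and let $g_\varphi$ be the slope of $\varphi$ on $(H,M]$. Then
$$\nu([0,H])+g_\varphi(M-H)=\varphi(M)\in[1-r,L].$$
For $|q-q^*|<r$,
$$-R'_\varphi(q)=\int p(q+z)\,d\nu(z)+g_\varphi\big(1-F(q+H)\big).$$
This function is uniformly Lipschitz. At $q^*$ it is bounded above and below, since $p>0$ on $I$ and $F(q^*+H)<1$. This proves (8) for $|v|<r$, and boundedness extends it to all $v$.

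Next, (9) follows from (8), because $R_\varphi(q^*+v)\le1-r$ for $\varphi\notin\mathcal F_0$ and $v\ge0$.

Under Assumption 4, the formula for $R'_\varphi$ gives $R''_\varphi\ge c_0$ almost everywhere on $|q-q^*|<r$. This proves (10) for $|v|\le r$. Convexity extends it to the bounded range of $v$, with a smaller constant. ∎

**Lemma 4 (Uniform Martingale Bound).** *Let $y_1,\dots,y_T\le M$ be adapted, with conditional distribution functions that are $C_0$-Lipschitz on $[0,M]$. Let $\pi_k\in[0,1]$ be predictable. Put*
$$\Xi=\sup_\psi\Big|\sum_{k=1}^T\pi_k\big(\psi(y_k)-\mathbb E_{k-1}\psi(y_k)\big)\Big|,$$
*where $\psi$ ranges over the nondecreasing $[0,1]$-valued functions that vanish on $(-\infty,0]$. Then*
$$\mathbb E\,\Xi\le C\Big(1+\sqrt{\lambda\,\mathbb E\textstyle\sum_k\pi_k^2}\Big).$$
*If $\pi_k$ is the indicator of a fixed interval of length $n\ge1$, then $\mathbb P(\Xi>C\sqrt{n\lambda})\le1/(2T^3)$. Here $C$ depends only on $C_0M$.*

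*Proof.* Each $\psi$ is a mixture of indicators of half-lines contained in $(0,\infty)$, so it suffices to treat half-lines. On $(-\infty,M]$, each such half-line lies between two consecutive sets $(iM/T,\infty)$, $0\le i\le T$. The conditional probabilities of consecutive sets differ by at most $C_0M/T$. Hence $\Xi$ is at most $C_0M$ plus the largest absolute value of $T+1$ martingales.

Hoeffding's lemma gives, for every $t>0$,
$$\mathbb E\exp\Big(t(\Xi-C_0M)-\frac{t^2}8\sum_k\pi_k^2\Big)\le2(T+1).$$
Apply Jensen's inequality for the first claim and Markov's inequality for the second, and optimize over $t$. ∎

### A.5 Proof of Lemma 2

**Step 1: making the laws comparable.** Let $\chi$ equal $1$ up to $q^*+H+r/2$, equal $0$ from $q^*+H+r$ on, and be linear in between. Define
$$y_k=\begin{cases}\big(s_k-q^*-v_k\chi(s_k)\big)_+,&|v_k|\le r/4,\\(s_k-q_k)_+,&\text{otherwise.}\end{cases}$$
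The difference $e_k=(s_k-q_k)_+-y_k$ satisfies $|e_k|\le|v_k|$, and is nonzero only when both terms lie in $(H,M]$. Thus, for $\varphi\in\mathcal F_0$,
$$\varphi(s_k-q_k)-\varphi(y_k)=g_\varphi e_k.$$

Let $P_k$ be the law of $y_k$ given the past and $q_k$. Write $\psi=\varphi/\sigma_\varphi$ and $A(\varphi)=\sum_k(\psi(y_k)-P_k\psi)$. The difference $N_T(\varphi)-A(\varphi)$ is a bounded multiple of a single martingale, so
$$\mathbb E\sup_{\varphi\in\mathcal F_0}|N_T(\varphi)-A(\varphi)|\le C\,\mathbb E\Big|\sum_k(e_k-\mathbb E_{k-1}e_k)\Big|\le C\sqrt{\mathbb EQ}.\tag{11}$$

Let $P_0$ be the law of $(s_1-q^*)_+$. For $|v|\le r/4$, the map $s\mapsto s-v\chi(s)$ is increasing, moves points by at most $|v|$, and has slope within $2|v|/r$ of $1$. It is the identity from $q^*+H+r$ on. Hence, when $|v_k|\le r/4$:

- $P_k$ and $P_0$ agree on $[H+r,\infty)$;
- their densities on $(0,H+r)$ have ratio $1+O(|v_k|)$;
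- their atoms at $0$, namely $F(q^*+v_k)$ and $F(q^*)>0$, have ratio $1+O(|v_k|)$.

Put $\pi_k=\min\{1,C_1|v_k|\}$, with $C_1\ge4/r$ large enough. Then, in all cases,
$$P_k\ge(1-\pi_k)P_0,\qquad P_0\ge(1-\pi_k)P_k.\tag{12}$$
The distribution functions of $P_0$ and $P_k$ are uniformly Lipschitz on $[0,M]$, so Lemma 4 applies to both.

For i.i.d. $\xi_k\sim P_0$, put $A'(\varphi)=\sum_k(\psi(\xi_k)-P_0\psi)$. Then $\Gamma_T=\mathbb E\sup_{\mathcal F_0}(A'-T\Delta)$. We compare $A$ with $A'$ through two couplings.

**Step 2: generating $\xi$ from the run.** Given the whole run, draw the $\xi_k$ independently as follows. With probability $1-\pi_k$, set $\xi_k=y_k$. Otherwise draw $\xi_k$ from $(P_0-(1-\pi_k)P_k)/\pi_k$, which is a probability law by (12).

Given the earlier steps, $q_k$ and $\xi_1,\dots,\xi_{k-1}$, the variable $\xi_k$ has law $P_0$. So the $\xi_k$ are i.i.d. Moreover,
$$\mathbb E[A'(\varphi)\mid\text{run}]=A(\varphi)-\sum_k\pi_k\big(\psi(y_k)-P_k\psi\big).$$
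Conditional Jensen's inequality and Lemma 4 give
$$\Gamma_T\ge\mathbb E\sup_{\mathcal F_0}(A-T\Delta)-C\big(1+\sqrt{\lambda\,\mathbb EQ}\big).$$

**Step 3: generating the run from $\xi$.** Start with i.i.d. $\xi_k\sim P_0$. At step $k$, use fresh randomness to do the following.

1. Draw $q_k$ from its conditional law given the earlier margins and residuals.
2. With probability $1-\pi_k$, set $y_k=\xi_k$. Otherwise draw $y_k$ from $(P_k-(1-\pi_k)P_0)/\pi_k$.
3. Draw $s_k$ from its conditional law given $y_k$ and $q_k$.

Since $\xi_k$ is independent of the earlier steps and of $q_k$, the variable $y_k$ has conditional law $P_k$. The run therefore has the correct law.

Given all of $\xi$, the earlier steps and $q_k$, the mean of $\psi(y_k)-P_k\psi$ is $(1-\pi_k)(\psi(\xi_k)-P_0\psi)$. Hence
$$\mathbb E[A(\varphi)\mid\xi]=A'(\varphi)-\mathbb E\Big[\sum_k\pi_k\big(\psi(\xi_k)-P_0\psi\big)\,\Big|\,\xi\Big].$$
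The weights $\pi_k$ are predictable in the filtration that reveals $\xi_k$ at step $k$. Jensen's inequality and Lemma 4 now give
$$\mathbb E\sup_{\mathcal F_0}(A-T\Delta)\ge\Gamma_T-C\big(1+\sqrt{\lambda\,\mathbb EQ}\big).$$
Steps 2 and 3, together with (11), prove the lemma. ∎

### A.6 Proof of Theorem 3

Write $U_k=\sum_{i\le k}v_i$, so that $\mathcal E_T=\mathbb EU_T$.

**Lower bound.** For $\varphi\in\mathcal F_0$, validity at time $T$ and (10) give
$$0\le Z_T(\varphi)/\sigma_\varphi\le T\Delta_\varphi+U_T-N_T(\varphi)-c_0Q.$$
Rearrange, take the supremum over $\varphi$, and take expectations. By Lemma 2,
$$\mathcal E_T\ge\Gamma_T+c_0\mathbb EQ-C\big(1+\sqrt{\lambda\,\mathbb EQ}\big)\ge\Gamma_T-C\lambda.$$

**Upper bound.** We may assume that $T$ is large. Let $k_0=\lceil T^{1/4}\rceil$ under (A), and $k_0=\lceil\lambda^2\rceil$ under (B). Put
$$\rho_T=k_0+B_T+\sum_{k=1}^T\varepsilon_k^2.$$
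Then $\rho_T=O(T^{1/3}\lambda^{3/2})$ under (A), and $\rho_T=O(\lambda^{5/2})$ under (B). We prove that $\mathcal E_T\le\Gamma_T+O(\rho_T)$.

*Step 1: properties of the schedules.* For $k_0\le k\le T$, we have $\lambda_k\asymp\lambda$, $\lambda^2\le w_k\le k$ and $B_k^2=\lambda_kw_k$. In particular,
$$c_0\lambda^{3/4}/\sqrt k\le\varepsilon_k\le\lambda^{-1/4},\qquad B_k\le\sqrt{k\lambda}.$$
Also, $w_k$ is 1-Lipschitz and $B_k^2$ is $O(\lambda)$-Lipschitz in $k$. Hence $|B_k-B_j|\le C\sqrt{(k-j)\lambda}$ for $k_0\le j<k\le T$.

For any fixed $c',C'>0$, all large $T$ and all such $j,k$, we claim that
$$C'\sqrt{(k-j)\lambda}\le B_k+c'\sum_{j<i<k}\varepsilon_i.\tag{13}$$
Put $t=k-j$, and choose a small constant $\eta>0$ depending on $C'$. If $t\le\eta w_k$, the left side is at most $B_k$. Otherwise $t>\eta\lambda^2$, and $w_i\le(1+1/\eta)t$ for $j<i<k$. The sum is then at least a constant multiple of $\lambda^{3/4}\sqrt t$, which dominates the left side.

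*Step 2: a good event.* Apply Lemma 4 on every interval, once with $y_i=s_i-q_i$ and once with $y_i=s_i$. With probability at least $1-1/T$, for all $0\le j<k\le T$, $\varphi\in\mathcal F$ and $q\ge0$,
$$\Big|Z_k(\varphi)-Z_j(\varphi)-\sum_{i=j+1}^k\big(1-R_\varphi(q_i)\big)\Big|\le C\sqrt{(k-j)\lambda},\tag{14}$$
$$\Big|\Lambda_k(q)-k\sup_\varphi R_\varphi(q)\Big|\le C\sqrt{k\lambda}.$$
Steps 3–5 work on this event. By (9), $|\hat q_k-q^*|\le C\sqrt{\lambda/k}\le\varepsilon_k/2$ for $k\ge k_0$. At such times,
$$v_{k+1}\in[\varepsilon_k/2,\,2\varepsilon_k]\ \text{ under rule 2},\qquad -v_{k+1}\in[\varepsilon_k/2,\,2\varepsilon_k]\ \text{ under rule 3}.\tag{15}$$
In particular, rule 2 gives $1-R_\varphi(q_{k+1})\ge c_0\varepsilon_k$ for every $\varphi\in\mathcal F$.

*Step 3: episodes stop early.* Let $j$ be the first decision time with $j\ge k_0$. Then $j\le2k_0$. If rule 2 applied at all times $j,\dots,2j$, then (14) would give
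$$Z_{2j}\ge c_0\lambda^{3/4}\sqrt j-C\sqrt{j\lambda}>2B_{2j},$$
a contradiction. So at some decision time $k\in[j,2j]$, either $Z_k\ge2B_k$ or an episode starts. In the second case, Lemma 1 gives $Z_{2k+1}\ge(k+1)/2\ge2B_{2k+1}$. In both cases there is a decision time $k_1\in[k_0,8k_0+1]$ with $Z_{k_1}\ge2B_{k_1}$.

Suppose that $k\in(k_1,T]$ is the first later time with $Z_k<B_k$. Let $j\in[k_1,k)$ be the last time before it with $Z_j\ge2B_j$. Rule 2 applies at all times strictly between $j$ and $k$. By (14), the bound on $|B_k-B_j|$, and (13),
$$Z_k\ge2B_j-L+c_0\sum_{j<i<k}\varepsilon_i-C\sqrt{(k-j)\lambda}\ge B_k.$$
This is a contradiction. Thus all steps from $k_1+1$ to $T$ are regular, and (15) gives $Q\le C\rho_T$.

*Step 4: the smallest reserve belongs to a nearly binding budget.* Put $\tau=\sqrt{T\lambda}$, and note that $\rho_T\le\tau$. For $\varphi\in\mathcal F_0$ and $k\le T$, (8) and (14) give
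$$Z_k(\varphi)/\sigma_\varphi=k\Delta_\varphi+U_k-N_k(\varphi)+O(\rho_T)=k\Delta_\varphi+U_k+O(\tau).\tag{16}$$
For $\varphi\notin\mathcal F_0$, we have $1-R_\varphi(q_i)\ge r-C|v_i|\ge r/2-Cv_i^2$. Hence
$$Z_k(\varphi)\ge rk/2-C\tau.\tag{17}$$

Since $Z_k\ge0$ and $\inf_{\mathcal F_0}\Delta_\varphi=0$, (16) gives $U_k\ge-C\tau$.

We also have $U_k\le C\tau$. Indeed, by (15), $U_{i+1}>U_i$ is possible only if $i<k_1$ or $Z_i<2B_i$. In the first case, $U_i\le Mk_1\le C\tau$. In the second, some $\varphi$ has $Z_i(\varphi)<2\tau$. If $\varphi\in\mathcal F_0$, then (16) gives $U_i\le C\tau$. If not, (17) gives $i\le C\tau$, and again $U_i\le Mi\le C\tau$. Each increment is at most $M$, which proves the bound.

Now (16) yields $Z_k\le C\tau$ for all $k\le T$. Combining this with (16) and (17), we find that for $T/2\le k\le T$,
$$Z_k(\varphi)\le Z_k+1\quad\Longrightarrow\quad\varphi\in\mathcal F_0\ \text{ and }\ \Delta_\varphi\le C\sqrt{\lambda/T}.\tag{18}$$

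*Step 5: the final reserve is small.* We show that $Z_T\le3B_T$. Let $j$ be the last time in $[\lceil T/2\rceil,T]$ with $Z_j<2B_j$. If there is none, let $j=\lceil T/2\rceil$. The case $j=T$ is immediate, so suppose $j<T$.

Choose $\varphi$ with $Z_j(\varphi)\le Z_j+1$. Rule 3 applies at all times $j<i<T$. By (8), (15) and (18),
$$1-R_\varphi(q_{i+1})\le C\sqrt{\lambda/T}-c_0\varepsilon_i\le-c_0\varepsilon_i/2.$$
So (14) gives
$$Z_T\le Z_j+2-\frac{c_0}2\sum_{j<i<T}\varepsilon_i+C\sqrt{(T-j)\lambda}.$$
If no time with $Z_j<2B_j$ existed, the right side would be at most $C\tau-c_0\lambda^{3/4}\sqrt T<0$, contradicting Theorem 1. Hence $Z_j<2B_j$. The bound on $|B_T-B_j|$ and (13) then give $Z_T\le3B_T$.

*Step 6: conclusion.* Apply (16) at $k=T$ to some $\varphi$ with $Z_T(\varphi)\le Z_T+1$, which lies in $\mathcal F_0$ by (18). On the good event,
$$U_T\le\sup_{\varphi\in\mathcal F_0}\big(N_T(\varphi)-T\Delta_\varphi\big)+C\rho_T.$$
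The quantities $U_T$, $Q$ and this supremum are always $O(T)$ in absolute value. The bad event therefore contributes $O(1)$ to their expectations. Lemma 2 gives
$$\mathcal E_T\le\Gamma_T+C\big(\rho_T+\sqrt{\lambda\rho_T}\big)=\Gamma_T+O(\rho_T).\qquad∎$$

### A.7 Proof of Corollary 1

By Theorems 1 and 3, both quantities equal $\Gamma_T+O(\log^{5/2}T)$. It remains to evaluate $\Gamma_T$.

**Part 1.** In the definition of $\Gamma_T$, subtract the sum for a binding budget from the sum for a nonbinding one. The difference has bounded i.i.d. terms with negative mean. By Hoeffding's inequality, its positive part has expectation $O(Te^{-c_0T})$. Restricting the supremum to $\mathcal F_*$ therefore changes $\Gamma_T$ by $O(1)$.

The remaining sums are centered. If there is only one, then $\Gamma_T=O(1)$. In general, the limit follows from the multivariate central limit theorem, since bounded second moments give uniform integrability.

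**Part 2.** Every $\varphi_z\in\mathcal F_0$ has $z\le H$, and $\mathcal F_0$ contains $\varphi_z$ for all $z$ near $z^*$. Since $\sigma_{\varphi_z}=p(q^*+z)/a(z)$,
$$\Gamma_T=\mathbb E\sup_{z:\,\varphi_z\in\mathcal F_0}\frac{\#\{k\le T:s_k>q^*+z\}-Ta(z)}{p(q^*+z)}.$$
The Komlós–Major–Tusnády theorem [16] provides a coupling with a Brownian bridge $\mathbb B$ such that
$$\mathbb E\sup_x\Big|\#\{k\le T:s_k>x\}-T(1-F(x))-\sqrt T\,\mathbb B(F(x))\Big|=O(\log T).$$

Put $p_*=p(q^*+z^*)$ and $t_0=F(q^*+z^*)$. Change variables to $t=F(q^*+z)-t_0$, and write
$$\mu(t)=1/p(q^*+z),\qquad \zeta(t)=a(z)-1+F(q^*+z).$$
The function $\mu$ is Lipschitz and bounded away from $0$. We have $\zeta(t)\sim b|t/p_*|^\kappa$ at $0$, and by compactness $\zeta(t)\ge c_0|t|^\kappa$ on the whole index set.

Write $\mathbb B(t_0+t)-\mathbb B(t_0)=W(t)-tG$, where $W$ is a two-sided Brownian motion and $G$ is standard normal. They need not be independent. Subtracting the centered variable $\sqrt T\mu(0)\mathbb B(t_0)$ gives
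$$\Gamma_T=\mathbb E\sup_t\Big\{\mu(t)\big(\sqrt T\,W(t)-T\zeta(t)\big)+\sqrt T\,e(t)\Big\}+O(\log T),$$
where $|e(t)|\le Y|t|$ and $Y=C(|G|+|\mathbb B(t_0)|)$.

For $\eta\in(0,1)$, Young's inequality gives
$$\sqrt T\,Y|t|\le\eta\,T\mu(t)\zeta(t)+C_\eta\,Y^{\kappa/(\kappa-1)}\,T^{(\kappa-2)/(2\kappa-2)}.$$
Put $A_T=T^{(\kappa-1)/(2\kappa-1)}$. The last term has expectation $o(A_T)$. Up to $o(A_T)$, the value $\Gamma_T$ therefore lies between the two quantities
$$\mathbb E\sup_t\ \mu(t)\big(\sqrt T\,W(t)-(1\pm\eta)T\zeta(t)\big).$$

Substitute $t=T^{-1/(2\kappa-1)}x$, use Brownian scaling, and divide by $A_T$. The functions inside the supremum converge locally uniformly to
$$p_*^{-1}\big(W(x)-(1\pm\eta)\,b\,p_*^{-\kappa}|x|^\kappa\big).$$
They vanish at $0$ and are bounded above by $C|W(x)|-c_0(1-\eta)|x|^\kappa$. This bound tends to $-\infty$ almost surely as $|x|\to\infty$, and its supremum is integrable. The expected suprema therefore converge by dominated convergence.

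Finally, Brownian scaling gives $\mathbb E\sup_x(W(x)-b'|x|^\kappa)=\omega_\kappa\,(b')^{-1/(2\kappa-1)}$ for every $b'>0$. Letting $\eta\downarrow0$, we obtain
$$\Gamma_T/A_T\to\omega_\kappa\,\big(b\,p_*^{\kappa-1}\big)^{-1/(2\kappa-1)}.\qquad∎$$
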